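\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amssymb,amsthm,amsmath}
\usepackage{a4wide}
\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{Hyp}{Hypothesis}
\newtheorem{lemme}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem*{remi}{Remark}
\def\a{{\alpha}}
\def\1{{\mathbf{1}}}
\def\P{{\mathbf P}}
\def\E{{\mathbf E}}
\def\T{{\mathbb T}}
\def\eps{{\varepsilon}}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{\textbf{Deviation bounds of exact order for fractional martingales}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\begin{minipage}{0.9\textwidth}
\begin{center}\textbf{Abstract}\end{center}
Let $M^{(\a)}_t=\int_0^t(t-s)^\a\xi_s\,dW_s$ and $\beta=2/(1+2\a)$. Among adapted integrands with a prescribed bound on their $\mathbf L^p(0,t)$ norm, we look for the largest probability that $\sup_{s\le t}|M^{(\a)}_s|$ exceeds $u\ge1$ times the largest possible standard deviation. For $-\frac12<\a<0$ and $\beta<p<\infty$ we prove that, up to factors depending only on $\a$ and $p$, it equals
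$$u^{\gamma-1}e^{-u^2/2},\qquad \gamma=\frac{(\beta-2)\,p\,(p-2)}{(p-\beta)(p+2)} .$$
In this range deterministic integrands only reach the order $u^{-1}e^{-u^2/2}$. We also give the exact order in the easier cases $\a<0$, $p=\infty$ and $0<\a<\frac12$, $p\ge2$.
\vspace{0.2cm}
\hrule
\vspace{0.1cm}
\footnotesize{
\textbf{Keywords: }Fractional martingales, exponential inequality, stochastic control, Gaussian extremes \\
\textbf{AMS Subject classifications: 60G22, 60E15, 60G70, 93E20}
}
\end{minipage}
\end{center}

\section{Introduction}
A fractional martingale of order $\a\in(-\frac12,\frac12)$, in the sense of Hu, Nualart and Song \cite{hns}, is a process $M^{(\a)}_t=\int_0^t(t-s)^\a dM_s$, where $M$ is a continuous local martingale. We take $M=\int\xi\,dW$ and put $\beta=2/(1+2\a)$. This note determines, up to constant factors, the best deviation inequality for the supremum of $M^{(\a)}$ under a bound on an $\mathbf L^p$ norm of $\xi$.

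For $\a=0$ the answer is classical. If $\Psi$ is the tail function of the standard normal law, a time change and the reflection principle give
\begin{align}\label{classical}
\P\Big(\sup_{s\le t}|M_s|\ge u\,\nu^{1/2}\ ,\ \langle M\rangle_t\le\nu\Big)\le4\Psi(u),
\end{align}
and Brownian motion shows that the order $\Psi(u)\asymp u^{-1}e^{-u^2/2}$ is the right one.

Saussereau \cite[Theorem 1]{saus} obtained fractional counterparts of \eqref{classical} from the Garsia--Rodemich--Rumsey lemma, following Nualart and Rovira \cite{nrovira}. He treats three situations: $\a<0$ with a bound on the $\mathbf L^p$ norm of $\xi$ for some $p>\beta$, $\a>0$ with a bound on its $\mathbf L^2$ norm, and bounded $\xi$. If the level is $u$ times the largest standard deviation that the constraint allows, his first bound reads $(2+\sqrt2\,t^2)e^{-cu^2}$ with $c\le2^{-9}$.

Maximal moment inequalities for such integrals are due to Decreusefond \cite{dec} and Pannier \cite{pan}. The estimates of Cox and van Winden \cite{cvw} for stochastic integrals indexed by a parameter have the optimal growth in the order of the moment. They lead to a bound $Ce^{-cu^2}$ with $C$ independent of $t$, but not to the best value of $c$. Exact asymptotics are known in the Gaussian case $\xi\equiv1$, by the theory of Pickands and Piterbarg \cite{pit}.

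A fine discretization is enough to obtain $e^{-u^2/2}$ times some power of $u$. The difficulty is to find the right power, and Theorem \ref{main} does so in each of the three situations of \cite{saus}. Its principal case is $\a<0$ and $\beta<p<\infty$, where the worst probability is of order
$$u^\gamma\,\Psi(u),\qquad\gamma=\frac{(\beta-2)\,p\,(p-2)}{(p-\beta)(p+2)} .$$
To our knowledge both the upper and the lower bound are new. The exponent does not come from a Gaussian example: by Proposition \ref{determ}, deterministic integrands give at most $C\Psi(u)$ in this case. The factor $u^\gamma$ is gained by an integrand that watches the noise and keeps revising the time at which it tries to reach the level. The other two cases of the theorem follow quickly from known tools and are included to complete the picture. As an application, Proposition \ref{lil} gives an almost sure growth bound and a strong law of large numbers.

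Section \ref{nota} contains the statements. Theorem \ref{main} is proved in Section \ref{proofs} and Proposition \ref{determ} in Section \ref{proofdet}.

\section{Notations and main results}\label{nota}
Filtrations satisfy the usual conditions, and $W$ is a Brownian motion with respect to the filtration $(\mathcal F_t)_{t\ge0}$. We fix $\a\in(-\frac12,\frac12)\setminus\{0\}$ and write $\|\xi\|_{p,t}$ for the norm of $s\mapsto\xi_s$ in $\mathbf L^p(0,t)$.

\begin{Hyp}\label{hyp}
Either $\a<0$ and $\beta<p\le\infty$, or $\a>0$ and $2\le p\le\infty$. The process $\xi$ is progressively measurable and $\|\xi\|_{p,t}<\infty$ almost surely for every $t$.
\end{Hyp}

No moment assumption is made. The process $M^{(\a)}_t=\int_0^t(t-s)^\a\xi_s\,dW_s$ has a continuous version, which we always use. This follows from an integration by parts if $\a>0$, and from Lemma \ref{modulus} and localization if $\a<0$. We set
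$$q=\frac{p}{p-2},\qquad\theta=1+2\a q,\qquad h=\frac1\beta-\frac1p>0,\qquad\kappa=\theta^{-1/(2q)},$$
with $q=1$ if $p=\infty$, and $q=\infty$, $\kappa=1$ if $p=2$. H\"older's inequality gives
\begin{align}\label{holder}
\int_0^t(t-s)^{2\a}\xi_s^2\,ds\le\kappa^2\,t^{2h}\,\|\xi\|_{p,t}^2 ,
\end{align}
and the constant is optimal. The quantity to be estimated is therefore
$$\Pi_\xi(t,\nu,u)=\P\Big(\sup_{0\le s\le t}|M^{(\a)}_s|\ge u\,\kappa\,t^h\nu^{1/2}\ ,\ \|\xi\|_{p,t}^2\le\nu\Big).$$
The letters $c,C$ stand for positive constants that depend only on $\a$ and $p$ and may change from line to line. The same applies to the constants implied by $O(\cdot)$ and $\asymp$.

\begin{theo}\label{main}
Under Hypothesis \ref{hyp}, the following bounds hold for all $t,\nu>0$ and $u\ge1$.
\begin{itemize}
\item[(i)] If $\a<0$ and $\beta<p<\infty$, then
$$\Pi_\xi(t,\nu,u)\le C\,u^\gamma\,\Psi(u)\qquad\text{with}\qquad\gamma=\frac{(\beta-2)\,p\,(p-2)}{(p-\beta)(p+2)} .$$
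\item[(ii)] If $\a>0$ and $2\le p\le\infty$, then $\Pi_\xi(t,\nu,u)\le4\,\Psi(u)$.
\item[(iii)] If $\a<0$ and $p=\infty$, then $\Pi_\xi(t,\nu,u)\le C\,u^{\beta-2}\,\Psi(u)$.
\end{itemize}
Conversely, in each case and for all $t,\nu>0$ and $u\ge1$, there is an integrand $\xi$, adapted to the filtration of $W$ and satisfying $\|\xi\|_{p,t}^2\le\nu$ almost surely, for which $\Pi_\xi(t,\nu,u)$ is at least $c$ times the stated bound.
\end{theo}

For instance $\gamma=3$ when $\a=-\frac14$ and $p=6$. In general $\gamma\to\beta-2$ as $p\to\infty$, $\gamma\to0$ as $\a\uparrow0$, and $\gamma\to\infty$ as $p\downarrow\beta$. We do not compute the constants in (i) and (iii).

\begin{remi}
The range of $p$ cannot be enlarged. For any other $p\ge1$, inequality \eqref{holder} fails with every finite constant, so deterministic integrands with $\|\xi\|_{p,t}\le1$ produce Gaussian variables $M_t^{(\a)}$ of arbitrarily large variance.

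When comparing with parts (ii) and (iii) of \cite[Theorem 1]{saus}, which contain a free parameter $\eps$, the denominator in the exponentials there should be read as $t^{2\eps}$. This is what the proof in \cite{saus} gives, and those bounds then also take the form $(2+\sqrt2\,t^2)e^{-cu^2}$.
\end{remi}

Here is a consequence for large times.

\begin{prop}\label{lil}
Assume Hypothesis \ref{hyp}. Let $t\mapsto\nu_t$ be deterministic, positive, continuous and nondecreasing, and put $\sigma_t=\kappa t^h\nu_t^{1/2}$. Almost surely on the event that $\|\xi\|_{p,t}^2\le\nu_t$ for all large $t$,
$$\limsup_{t\to\infty}\frac{\sup_{s\le t}|M_s^{(\a)}|}{\sigma_t\sqrt{2\ln\ln\sigma_t}}\le1 .$$
In particular, if $\xi$ is bounded by a constant and $V_t=\int_0^t|\xi_s|^\beta ds$ satisfies $V_t/(t^{1/\beta}\sqrt{\ln\ln t})\to\infty$ almost surely, then $\sup_{s\le t}|M_s^{(\a)}|/V_t\to0$ almost surely.
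\end{prop}

By \cite{hns}, $V_t$ is a constant multiple of the $\beta$-variation of $M^{(\a)}$ on $[0,t]$.

\begin{proof}
Fix $a>1$, define $t_n$ by $\sigma_{t_n}=a^n$, and let $u_n=a\sqrt{2\ln n}$. By Theorem \ref{main} the series $\sum_{n\ge2}\Pi_\xi(t_n,\nu_{t_n},u_n)$ converges. On the event in the statement, the Borel--Cantelli lemma gives $\sup_{s\le t}|M_s^{(\a)}|\le a^2\sigma_t\sqrt{2\ln n}$ for $t\in[t_{n-1},t_n]$ and $n$ large. Since $\ln\ln\sigma_t\sim\ln n$, the first claim follows as $a\downarrow1$. The second follows by taking $p=\infty$ and $\nu$ constant.
\end{proof}

Our last statement shows that the lower bound in case (i) requires a random integrand.

\begin{prop}\label{determ}
Let $\a<0$ and $\beta<p<\infty$. If $\xi$ is deterministic and satisfies Hypothesis \ref{hyp}, then $\Pi_\xi(t,\nu,u)\le C\,\Psi(u)$ for all $t,\nu>0$ and $u\ge1$.
\end{prop}

\section{Proof of Theorem \ref{main}}\label{proofs}
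We treat case (i) as a control problem. As in Pickands' method \cite{pit}, the relevant times are divided into short cells. To each cell we attach a Gaussian tail probability, and we show that the value of the problem is comparable to the $\ell^\rho$ norm of these probabilities, with
$$\rho=2q-1=\frac{p+2}{p-2}.$$
This is done by an approximate form of the verification argument of dynamic programming (see \cite{fs}), repeated over a sequence of scales.

We shall use two classical facts. A continuous local martingale $N$ with $N_0=0$ satisfies (see \cite[Chapter IV]{ry})
\begin{align}\label{expo}
\P\big(N_t-\tfrac12\langle N\rangle_t\ge x\big)\le e^{-x},\qquad\P\Big(\sup_{s\le t}|N_s|\ge x,\ \langle N\rangle_t\le v\Big)\le2e^{-x^2/(2v)}
\end{align}
for $x,v>0$. The function $m=-\Psi'/\Psi$ satisfies
\begin{align}\label{mills}
z\le m(z)\le z+1/z,\qquad z>0 .
\end{align}

\subsubsection*{Normalization and two lemmas}
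A \emph{control} is a nonnegative progressively measurable process $\xi$ with $\|\xi\|_{\mathbf L^p(0,\infty)}\le1$ almost surely, on any filtered space carrying a Brownian motion $W$. It is \emph{Brownian} if it is a nonanticipating functional of $W$. We put $K(r)=r^\a/\kappa$ and
$$X^t_s=\int_0^sK(t-v)\,\xi_v\,dW_v\quad(s\le t),\qquad X_t=X^t_t .$$
For $a>0$, the process $(a^{-h}X_{at})_{t\ge0}$ is associated in the same way with the control $(a^{1/p}\xi_{at})$ and the Brownian motion $(a^{-1/2}W_{at})$. We refer to this as scaling.

It suffices to estimate $\P(\sup_{t\le1}|X_t|\ge u)$ for controls. Indeed, scaling and homogeneity reduce the theorem to $t=\nu=1$. We then set $\xi$ equal to zero after time $1$ and after $\int|\xi|^p$ reaches $1$; if $p=\infty$ we truncate $\xi$ at $\pm1$ instead. This does not change the integrals on the event $\{\|\xi\|_{p,1}\le1\}$. Finally, the sign of $\xi$ can be absorbed into $W$.

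\emph{Until the end of Case (i) we assume $\a<0$ and $\beta<p<\infty$.} Then
$$1<q<\infty,\qquad0<\theta<1,\qquad\frac1q+\frac2p=1,\qquad2hq=\theta,\qquad\int_0^tK(r)^{2q}dr=t^\theta .$$
Let $B_s=1-\int_0^s\xi_v^p\,dv$ be the budget left at time $s$. We say that a control \emph{aims at $t$ from time $s$} if $\xi_v^p=B_s(t-s)^{-\theta}K(t-v)^{2q}$ for $s<v<t$ and $\xi_v=0$ for $v\ge t$. In that case, given $\mathcal F_s$, the variable $X_t-X^t_s$ is centered Gaussian with standard deviation $(t-s)^hB_s^{1/p}$.

\begin{lemme}\label{modulus}
For every control, $X$ has a continuous version, and for $r\ge0$ and $d,x>0$,
$$\P\Big(\sup_{r\le v\le r+d}|X_v-X_r|\ge x\,d^h\Big)\le Ce^{-cx^2}.$$
\end{lemme}
\begin{proof}
Since $K$ decreases, $(K(v)-K(v+a))^{2q}\le K(v)^{2q}-K(v+a)^{2q}$. Hence $X_{s+a}-X_s=\int g\,\xi\,dW$ for a deterministic $g$ with $\int|g|^{2q}\le2a^\theta$, and $\int g^2\xi^2\le2a^{2h}$ by H\"older's inequality. By \eqref{expo},
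$$\P(|X_{s+a}-X_s|\ge xa^h)\le2e^{-x^2/4},$$
and Kolmogorov's criterion gives continuity. For each $n\ge0$, apply this bound with $x+2\sqrt n$ in place of $x$ to the $2^n$ dyadic subintervals of $[r,r+d]$ of generation $n$. Outside an event of probability at most $\sum_n2^{n+1}e^{-n-x^2/4}$, the supremum is at most $\sum_n(x+2\sqrt n)(2^{-n}d)^h\le C(1+x)d^h$.
\end{proof}

The next lemma describes the state at time $\frac12$ of a path that is high at time $t$. For $t\in[1,3]$ and $z>0$, let
$$B=B_{1/2},\qquad R(t)=\Big(1-\frac1{2t}\Big)^\theta,\qquad Y(t)=t^{-h}X^t_{1/2},$$
$$\Delta(t,z)=z\,|B-R(t)|+\big|Y(t)-z(1-R(t))\big| .$$
On $[1,3]$ we have $R\ge2^{-\theta}>\frac12$ and $c\le R'\le C$.

\begin{lemme}\label{midpoint}
For every control, $t\in[1,3]$ and $z,x>0$,
$$\P\big(X_t\ge zt^h,\ \Delta(t,z)\ge3x\big)\le3\,e^{-z^2/2-cx^2}.$$
\end{lemme}
\begin{proof}
Write $R=R(t)$, $Y=Y(t)$ and $N_s=t^{-h}X^t_s$. By H\"older's inequality,
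$$\langle N\rangle_{1/2}\le v_1:=(1-R)^{1/q}(1-B)^{2/p},\qquad\langle N\rangle_t-\langle N\rangle_{1/2}\le v_2:=R^{1/q}B^{2/p}.$$
As a function of $B\in[0,1]$, the sum $v_1+v_2$ has value $1$ and derivative $0$ at $B=R$, and its second derivative is at most $-2/(pq)$. Thus $v_1+v_2\le1-(B-R)^2/(pq)$.

Moreover $v_1$ lies between $1-R$ and $1-B$. So $\Delta(t,z)\ge3x$ implies that $z|B-R|\ge x$, or that $\pm(Y-zv_1)\ge x$ for one of the two signs.

If $N_t\ge z$ and $z|B-R|\ge x$, then $zN_t-\frac12z^2\langle N\rangle_t\ge\frac12z^2+x^2/(2pq)$. If $N_t\ge z$ and $\pm(Y-zv_1)\ge x$, the martingale $N^\pm_s=zN_s\pm xN_{s\wedge1/2}$ satisfies
$$N^\pm_t-\tfrac12\langle N^\pm\rangle_t\ge z^2\pm xY-\tfrac12(z\pm x)^2v_1-\tfrac12z^2v_2\ge\tfrac12z^2\pm x(Y-zv_1)-\tfrac12x^2\ge\tfrac12(z^2+x^2).$$
The first inequality in \eqref{expo} bounds the probability of each of these three events.
\end{proof}

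\subsubsection*{Configurations}
For $w\ge1$ put
$$\delta=w^{-2/\theta},\qquad\eps=w^{-3/4},\qquad\T_w=\{1+j\delta:\ j=0,1,2,\dots\}\cap[1,1+\eps].$$
Note that $w\delta\le1/w$ and $|\T_w|\le2w^{2/\theta}$. A \emph{configuration of size $w$} is a nonempty set $I\subset\T_w$ together with levels $(z_t)_{t\in I}$ such that $|z_t-w|\le\sqrt w$. We associate with it the events
$$A_t=\Big\{\sup_{t\le r\le t+\delta}X_r\ge z_t\,t^h\Big\},\qquad A^+=\bigcup_{t\in I}A_t,\qquad A^-=\bigcup_{t\in I}\{X_t\ge z_t\,t^h\},$$
and the number $F_0=\big(\sum_{t\in I}\Psi(z_t)^\rho\big)^{1/\rho}$. The main estimate is the following.

\begin{prop}\label{key}
For every configuration, of any size,
$$c\,F_0\le\sup_{\xi\ \mathrm{Brownian}}\P(A^-)\le\sup_\xi\P(A^+)\le C\,F_0 ,$$
where the suprema run over controls.
\end{prop}

We prove it by running the control until time $\frac12$, at which point we face a configuration of smaller size. Three lemmas describe this step. In them, a configuration of size $w\ge w_0$ and a control are given, where $w_0$ is a sufficiently large constant depending on $\a$ and $p$.

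For $t\in[1,3]$ and $s\le\frac12$ we have $X^t_s=\int_0^sf(t,v)\,dX^1_v$, where $f(t,v)=((t-v)/(1-v))^\a$ is smooth on $[1,3]\times[0,\frac12]$. An integration by parts yields a jointly continuous version with
\begin{align}\label{lip}
|X^t_s-X^r_s|\le C\,|t-r|\,\sup_{v\le s}|X^1_v|,\qquad t,r\in[1,3],\quad s\le\tfrac12 .
\end{align}
Let $b=(1-2^{-\theta})^{1/(4q)}<1$ and $G=\{\sup_{s\le1/2}|X^1_s|\le bw\}$. On $G$ the function $Y$ is $Cw$-Lipschitz. Since $\langle X^1\rangle_{1/2}\le b^4$,
\begin{align}\label{Gc}
\P(G^c)\le2e^{-w^2/(2b^2)}\le e^{-cw^2}\Psi(z_t),\qquad t\in I .
\end{align}
We define two $\mathcal F_{1/2}$-measurable sets. The first consists of the times compatible with the remaining budget:
$$T=\{t\in\T_w:\ |B-R(t)|\le w^{-7/8}\}.$$
The second is the set of \emph{surviving} times. It is empty on $G^c$, and on $G$ it is
$$J=\{t\in I\cap T:\ |Y(t)-z_t(1-R(t))|\le w^{1/8}\}.$$
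Finally, for $t\in I$ and $s\le\frac12$, as long as $B_s>0$, let
$$Z^t_s=\frac{z_t\,t^h-X^t_s}{(t-s)^hB_s^{1/p}} .$$
Thus $Z_0^t=z_t$. For a control that aims at $t$ from time $s$, $\Psi(Z^t_s)$ is the conditional probability of $\{X_t\ge z_tt^h\}$ given $\mathcal F_s$.

\begin{lemme}\label{discard}
For every $t\in I$, $\ \P(A_t\cap\{t\notin J\})\le e^{-cw^{1/4}}\,\Psi(z_t)$.
\end{lemme}
\begin{proof}
Cover $[t,t+\delta]$ by at most $2w^{3/h}$ intervals $[r,r+w^{-3/h}]$ with $r\in[t,t+\delta]$. By Lemma \ref{modulus}, the probability that $|X-X_r|$ reaches $1/w$ on a given one of them is at most $Ce^{-cw^4}$. If this happens on none of them, then $A_t$ implies that $X_r\ge zr^h$ for one of the points $r$, where $z=(z_tt^h-1/w)r^{-h}=z_t+O(1/w)$.

On $G\cap\{t\notin J\}$ we have $\Delta(r,z)\ge\frac12w^{1/8}$. Indeed, if $t\notin T$, the first term of $\Delta(r,z)$ is at least $z(w^{-7/8}-C\delta)$. Otherwise the second term is at least $w^{1/8}-Cw\delta-C/w$. Lemma \ref{midpoint} now gives
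$$\P(A_t\cap\{t\notin J\})\le\P(G^c)+Cw^{3/h}\big(e^{-cw^4}+e^{-z_t^2/2-cw^{1/4}}\big).$$
We conclude by \eqref{Gc} and the bound $e^{-z_t^2/2}\le Cw\Psi(z_t)$, which follows from \eqref{mills}.
\end{proof}

\begin{lemme}\label{rescale}
When $T\ne\emptyset$, put $\ell=\min T-\frac12$, $w'=\ell^{\theta/2}w$ and $t'=(t-\frac12)/\ell$. Then $B\ge\frac14$, and $w/2\le w'\le\lambda w$ with $\lambda=(3/4)^{\theta/2}$. The map $t\mapsto t'$ sends $T$ into $\T_{w'}$, and intervals of length $\delta$ onto intervals of length $(w')^{-2/\theta}$. Moreover
$$|Z^t_{1/2}-w'|\le\sqrt{w'}-1,\qquad t\in J .$$
\end{lemme}
\begin{proof}
The bound on $B$ follows from $R>\frac12$, and those on $w'$ from $\frac12\le\ell\le\frac12+\eps$. By definition $\delta/\ell=(w')^{-2/\theta}$. Since $R'\ge c$, the diameter of $T$ is $O(w^{-7/8})$, so that $1\le t'\le1+(w')^{-3/4}$ for $t\in T$. For $t\in J$,
$$Z^t_{1/2}=\frac{z_t-Y(t)}{R(t)^{1/(2q)}B^{1/p}}=z_tR(t)^{1/2}+O(w^{1/8})=2^{-\theta/2}z_t+O(w^{1/4}).$$
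Also $w'=2^{-\theta/2}w+O(w^{1/4})$. Hence $|Z^t_{1/2}-w'|\le2^{-\theta/2}\sqrt w+Cw^{1/4}$. For large $w$ this is at most $\sqrt{w'}-1$, because $\sqrt{w'}\ge2^{-\theta/4}\sqrt w$.
\end{proof}

The value of $\rho$ is used in the next lemma.

\begin{lemme}\label{ito}
Let $F'=\big(\sum_{t\in J}\Psi(Z^t_{1/2})^\rho\big)^{1/\rho}$, with $F'=0$ if $J$ is empty.
\begin{itemize}
\item[(a)] Every control satisfies $\E F'\le(1+Cw^{-1/4})F_0$.
\item[(b)] Some Brownian control satisfies $\E F'\ge(1-Cw^{-1/4})F_0$.
\end{itemize}
\end{lemme}
\begin{proof}
\emph{Step 1: It\^o's formula.} Let
$$\tau=\tfrac12\wedge\inf\{s:\ |X^1_s|>bw\ \text{ or }\ B_s<\tfrac14\},\qquad F_s=\Big(\sum_{t\in I}\Psi(Z^t_s)^\rho\Big)^{1/\rho}\quad(s\le\tau).$$
If $J\neq\emptyset$ then $\tau=\frac12$, so $F'\le F_\tau$ always. For $s\le\tau$ and $t\in I$, \eqref{lip} gives $|X^t_s|\le bw+Cw^{1/4}$, and therefore
\begin{align}\label{Zrange}
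cw\le Z^t_s\le Cw .
\end{align}
We work on $[0,\tau]$ and omit the index $s$. Put
$$y=\Big(\frac{\xi_s^p}{B_s}\Big)^{1/(2q)},\qquad k_t=\Big(\frac\theta{t-s}\Big)^{1/(2q)},\qquad m_t=m(Z^t).$$
Using $2q/p=q-1$ and $\a-h=-1/(2q)$, we find
\begin{align}\label{dZ}
dZ^t=-k_t\,y^{q-1}dW+\tfrac12Z^t\Big(\tfrac1qk_t^{2q}+\big(1-\tfrac1q\big)y^{2q}\Big)ds .
\end{align}
Since $\Psi''(z)=-z\Psi'(z)$, it follows that
\begin{align}\label{dPsi}
d\Psi(Z^t)=\Psi(Z^t)\Big(m_tk_t\,y^{q-1}dW-\tfrac12m_tZ^tD(k_t,y)\,ds\Big),
\end{align}
where
$$D(k,y)=\tfrac1qk^{2q}+\big(1-\tfrac1q\big)y^{2q}-k^2y^{2q-2}.$$
By Young's inequality $D\ge0$, with equality only when $k=y$.

Let $\pi$ be the probability on $I$ with weights $\pi_t=\Psi(Z^t)^\rho/F^\rho$, and write $\pi[\cdot]$ and $\Var_\pi$ for the mean and the variance under $\pi$. A second application of It\^o's formula gives
\begin{align}\label{dF}
dF=F\Big(y^{q-1}\pi[mk]\,dW+\tfrac12\Gamma\,ds\Big),\qquad\Gamma=(\rho-1)\,y^{2q-2}\Var_\pi(mk)-\pi\big[mZD(k,y)\big].
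\end{align}

\emph{Step 2: the drift.} Let $Z_*=\min_{t\in I}Z^t$ and $\bar k=\pi[k]$. By \eqref{mills}, $\pi_t\le\Psi(Z^t)/\Psi(Z_*)\le e^{-Z_*(Z^t-Z_*)}$. So the points with $Z^t>Z_*+\eps$ have total weight at most $2w^{2/\theta}e^{-cw^{1/4}}$. Together with \eqref{mills} and \eqref{Zrange}, this yields
\begin{align}\label{spread}
\pi[(Z-Z_*)^2]+\pi[(m-Z_*)^2]\le C\eps^2 .
\end{align}
Since $I\subset[1,1+\eps]$, we have $c\le k_t\le C$ and $|k_t-\bar k|\le C_0\eps$ for a constant $C_0$. By \eqref{spread} the standard deviations of $mk$ and $Z_*k$ differ by $O(\eps)$, and the latter is $O(w\eps)$. Thus
\begin{align}\label{var}
\Var_\pi(mk)=Z_*^2\Var_\pi(k)+O(w\eps^2)=O(w^2\eps^2).
\end{align}
We also have
\begin{align}\label{taylor}
D(y,y)=\partial_kD(y,y)=0,\qquad\partial_k^2D(y,y)=4(q-1)y^{2q-2}=2(\rho-1)y^{2q-2}.
\end{align}
The function $D(x,1)/(x-1)^2$ therefore extends to a positive continuous function on $[0,\infty)$, and it tends to infinity with $x$. By homogeneity, $D(k,y)\ge c\,y^{2q-2}(k-y)^2$ for all $k,y\ge0$.

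Suppose first that $|y-\bar k|>(C_0+C_1)\eps$, for a constant $C_1$ to be chosen. Then $|k_t-y|\ge C_1\eps$ for all $t$, and \eqref{Zrange} and \eqref{var} give
$$\Gamma\le y^{2q-2}w^2\eps^2\,(C-c\,C_1^2).$$
We fix $C_1$ so large that $\Gamma\le0$ in this case.

Suppose now that $|y-\bar k|\le(C_0+C_1)\eps$. Then $y\asymp1$, and by \eqref{taylor}
$$D(k_t,y)=(\rho-1)y^{2q-2}(k_t-y)^2+O(\eps^3)=O(\eps^2).$$
Since $\pi[|mZ-Z_*^2|]=O(w\eps)$ by \eqref{spread}, we get
$$\pi[mZD(k,y)]=(\rho-1)y^{2q-2}Z_*^2\big(\Var_\pi(k)+(y-\bar k)^2\big)+O(w^2\eps^3).$$
When this and \eqref{var} are inserted in \eqref{dF}, the two variance terms cancel. As $w^2\eps^3=w^{-1/4}$, what remains is
\begin{align}\label{Gamma}
\Gamma=-(\rho-1)\,y^{2q-2}Z_*^2\,(y-\bar k)^2+O(w^{-1/4}).
\end{align}

In both cases $\Gamma\le Cw^{-1/4}$. Hence $e^{-Cw^{-1/4}(s\wedge\tau)}F_{s\wedge\tau}$ is a bounded supermartingale, and (a) follows.

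\emph{Step 3: the feedback control.} Substitute $y=\bar k$ in the system \eqref{dZ}, $t\in I$. Here $\bar k$ is a smooth function of $(s,Z)\in[0,\frac12]\times\mathbf R^I$ with values in $[c,C]$. The coefficients are locally Lipschitz with linear growth, so the system has a unique strong solution on $[0,\frac12]$ starting from $(z_t)_{t\in I}$. Define
$$B_s=\exp\Big(-\int_0^sy_v^{2q}dv\Big),\qquad\xi_s=(y_s^{2q}B_s)^{1/p},\qquad s\le\tfrac12,$$
and $\xi_s=0$ afterwards. Then $B_s=1-\int_0^s\xi_v^pdv$, so $\xi$ is a Brownian control. The processes $Z^t$ associated with $\xi$ coincide with the solution, since both solve the linear equations \eqref{dZ} with the same process $y$.

By \eqref{Gamma}, $|\Gamma|\le Cw^{-1/4}$ on $[0,\tau]$. Thus $e^{Cw^{-1/4}(s\wedge\tau)}F_{s\wedge\tau}$ is a bounded submartingale, and $\E F_\tau\ge(1-Cw^{-1/4})F_0$. Since $y_s^{2q}\le\theta/(1-s)$, we have $B\ge\frac12$, so $\tau=\frac12$ on $G$. Consequently
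$$F_\tau\le F'+\sum_{t\in I}\Psi(Z^t_{1/2})\1_{\{t\notin J\}}+|I|\,\1_{G^c}.$$
For fixed $t\in I$, consider the control that agrees with $\xi$ on $[0,\frac12]$ and aims at $t$ from time $\frac12$. For that control, the probability of $\{X_t\ge z_tt^h,\ t\notin J\}$ equals $\E[\Psi(Z^t_{1/2})\1_{\{t\notin J\}}]$. By Lemma \ref{discard} it is at most $e^{-cw^{1/4}}F_0$. With \eqref{Gc} and $|I|\le2w^{2/\theta}$, this proves (b).
\end{proof}

\begin{proof}[Proof of Proposition \ref{key}]
The middle inequality is clear. Let $w_n=\lambda^{-n}w_0$ and $\eta=\min(\frac14,\frac2\theta-2)>0$. We construct numbers $U_n\ge1$ and $L_n>0$ such that the proposition holds, with $C=U_n$ and $c=L_n$, for all sizes $w\le w_n$.

For $w\le w_0$ we have $F_0\ge\Psi(2w_0)$, so we may take $U_0=1/\Psi(2w_0)$. Aiming from time $0$ at the point with the lowest level gives $\P(A^-)\ge\max_t\Psi(z_t)\ge F_0/|I|$. So we may take $L_0=(2w_0^{2/\theta})^{-1}$.

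Let now $w_n<w\le w_{n+1}$. For $t\in J$, let $\zeta_t$ be $Z^t_{1/2}$ rounded down to a multiple of $w\delta$. The values of $T$, $J$ and $(\zeta_t)_{t\in J}$ split $\{J\ne\emptyset\}$ into finitely many events of $\mathcal F_{1/2}$, which we call atoms. On each atom $\ell$ is constant and $1\le w'\le w_n$. Conditionally on an atom of positive probability,
\begin{align}\label{shift}
W'_v=\ell^{-1/2}(W_{1/2+\ell v}-W_{1/2}),\qquad\xi'_v=(\ell/B)^{1/p}\,\xi_{1/2+\ell v}
\end{align}
are a Brownian motion and a control for the filtration $(\mathcal F_{1/2+\ell v})_{v\ge0}$. The corresponding process $X'$ satisfies
\begin{align}\label{split}
X_r=X^r_{1/2}+\ell^hB^{1/p}X'_{r'},\qquad r\in[1,3].
\end{align}

\emph{Upper bound.} Suppose that $t\in J$ and that $A_t$ occurs. By \eqref{split}, \eqref{lip} and $B\ge\frac14$, the supremum of $X'$ over $[t',t'+\delta/\ell]$ is at least $(\zeta_t-C_2w\delta)(t')^h$, for a constant $C_2$. By Lemma \ref{rescale}, the points $t'$, $t\in J$, with the levels $\zeta_t-C_2w\delta$ form a configuration of size $w'$, which is constant on each atom. Since $w^2\delta\le w^{-\eta}$, \eqref{mills} gives
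\begin{align}\label{round}
\Psi(\zeta_t-C_2w\delta)\le(1+Cw^{-\eta})\Psi(Z^t_{1/2}),\qquad\Psi(\zeta_t+w\delta)\ge(1-Cw^{-\eta})\Psi(Z^t_{1/2}).
\end{align}
We apply the induction hypothesis on each atom and Lemma \ref{discard} to the points outside $J$. Then Lemma \ref{ito}(a) gives
$$\P(A^+)\le|I|\,e^{-cw^{1/4}}F_0+U_n(1+Cw^{-\eta})\,\E F'\le U_n(1+Cw_n^{-\eta})F_0 .$$
We may thus take $U_{n+1}=(1+Cw_n^{-\eta})U_n$.

\emph{Lower bound.} On $[0,\frac12]$ use the control of Lemma \ref{ito}(b). If $J$ is empty, put $\xi=0$ afterwards. On each atom, the points $t'$, $t\in J$, with the levels $\zeta_t+w\delta\ge Z^t_{1/2}$ form a configuration of size $w'$. Choose for it a nearly optimal Brownian control $\xi'$, driven by $W'$, and define $\xi$ after time $\frac12$ by \eqref{shift}. As there are finitely many atoms, $\xi$ is a Brownian control.

By \eqref{split}, the event $A^-$ of the new configuration implies that of the original one. Using \eqref{round} and Lemma \ref{ito}(b), we obtain
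$$\sup_{\xi\ \mathrm{Brownian}}\P(A^-)\ge L_n(1-Cw^{-\eta})\,\E F'\ge L_n(1-Cw_n^{-\eta})F_0 .$$
We may thus take $L_{n+1}=(1-Cw_n^{-\eta})L_n$.

The constants $C$ in the two recursions do not depend on $n$ and remain valid if $w_0$ is increased. We choose $w_0$ so that $Cw_0^{-\eta}\le\frac12$. Since $\sum_nw_n^{-\eta}<\infty$, we have $\sup_nU_n<\infty$ and $\inf_nL_n>0$.
\end{proof}

We can now prove Theorem \ref{main}.

\subsubsection*{Case (i): $\a<0$ and $\beta<p<\infty$}
We have $\theta=2(p-\beta)/(\beta(p-2))$, and therefore
$$\frac1\rho\Big(\frac2\theta-2\Big)=\frac{p-2}{p+2}\cdot\frac{p(\beta-2)}{p-\beta}=\gamma .$$
Let $u\ge1$, $w=u$ and $I=\T_u\cap[1,1+u^{-2}]$, so that $|I|\asymp u^{2/\theta-2}$. Any levels with $|z_t-u|\le1/u$ define a configuration, for which $F_0\asymp|I|^{1/\rho}\Psi(u)\asymp u^\gamma\Psi(u)$.

For the lower bound, let $a=1+u^{-2}$ and $z_t=u(a/t)^h$. Then $A^-\subset\{\sup_{t\le a}X_t\ge ua^h\}$. Proposition \ref{key} and scaling provide a Brownian control with $\P(\sup_{t\le1}X_t\ge u)\ge cu^\gamma\Psi(u)$.

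For the upper bound, take $z_t=ut^{-h}$. The cells $[t,t+\delta]$, $t\in I$, cover $[1,1+u^{-2}]$. By Proposition \ref{key} and scaling, every control satisfies
\begin{align}\label{window}
\P\Big(\sup_{a\le t\le a(1+u^{-2})}X_t\ge u\,a^h\Big)\le Cu^\gamma\Psi(u),\qquad a>0,\quad u\ge1 .
\end{align}
Put $u_n=(u^2+nh/2)^{1/2}$ and $a_n=(u/u_n)^{1/h}$. Then $a_0=1$, $a_n\downarrow0$ and $u_na_n^h=u$. For $n\ge1$,
$$\ln\frac{a_{n-1}}{a_n}=-\frac1{2h}\ln\Big(1-\frac h{2u_n^2}\Big)\le\frac1{2u_n^2}\le\ln(1+u_n^{-2}).$$
So \eqref{window}, applied with $a_n$ and $u_n$, covers the interval $[a_n,a_{n-1}]$. By \eqref{mills}, $\Psi(u_n)\le e^{-nh/4}\Psi(u)$. Summing over $n$ we find
$$\P\Big(\sup_{t\le1}X_t\ge u\Big)\le Cu^\gamma\Psi(u)\sum_{n\ge1}(1+n)^{\gamma/2}e^{-nh/4}\le Cu^\gamma\Psi(u).$$
Replacing $W$ by $-W$ gives the same bound for $-X$.

\subsubsection*{Case (ii): $\a>0$}
For $0<t<1$, the function $f(v)=((t-v)/(1-v))^\a$ decreases from $t^\a$ to $0$ on $[0,t]$. Integrating by parts,
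$$|X_t|=\Big|\int_0^tf(v)\,dX^1_v\Big|=\Big|\int_0^tf'(v)X^1_v\,dv\Big|\le\sup_{v\le1}|X^1_v| .$$
The martingale $X^1$ satisfies $\langle X^1\rangle_1\le1$ by \eqref{holder}, so \eqref{classical} gives the upper bound. Since the constant in \eqref{holder} is optimal, deterministic controls make $\P(|X_1|\ge u)$ as close to $2\Psi(u)$ as we wish.

\subsubsection*{Case (iii): $\a<0$ and $p=\infty$}
We use the following special case of \cite[Theorem D.3]{pit}. Let $g$ be a continuous centered Gaussian process on $[0,1]$, and let $0<H<\frac12$ and $a,d>0$. Assume that:
\begin{itemize}
\item the standard deviation of $g_t$ is maximal only at $t=1$, and equals $1-a(1-t)(1+o(1))$ as $t\to1$;
\item the correlation of $g_s$ and $g_t$ equals $1-d|t-s|^{2H}(1+o(1))$ as $s,t\to1$;
\item $\E(g_t-g_s)^2/|t-s|^{2H}$ is bounded.
\end{itemize}
Then $\P(\sup_{t\le1}g_t>u)/(u^{1/H-2}\Psi(u))$ has a finite positive limit as $u\to\infty$.

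These assumptions hold for $g_t=\int_0^tK(t-s)\,dW_s$ with $H=1/\beta$. Indeed, $\E g_t^2=t^{2H}$ and, for $s<t$,
$$\E(g_t-g_s)^2=(t-s)^{2H}\Big(1+\int_0^{s/(t-s)}\big(K(x)-K(x+1)\big)^2dx\Big),$$
where the integral converges on $(0,\infty)$. Hence $g^*=\sup_{t\le1}|g_t|$ satisfies $\P(g^*\ge u)\asymp u^{\beta-2}\Psi(u)$ for $u\ge1$. This gives the lower bound, with $\xi\equiv1$.

For the upper bound we use an averaging device of Hajek \cite{hajek}; see \cite{jp} for related convex comparisons of Volterra equations. Let $0\le\xi\le1$, and let $\widetilde W$ be an independent Brownian motion on an extension of the space. By L\'evy's theorem, both processes $\int\xi\,dW\pm\int\sqrt{1-\xi^2}\,d\widetilde W$ are Brownian motions. So $X$ is the average of two processes distributed as $g$. With $X^*=\sup_{t\le1}|X_t|$, Markov's inequality and convexity give
$$\P(X^*\ge u)\le u\,\E\big(X^*-u+\tfrac1u\big)_+\le u\,\E\big(g^*-u+\tfrac1u\big)_+=u\int_{u-1/u}^\infty\P(g^*>x)\,dx\le Cu^{\beta-2}\Psi(u).$$
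The proof of Theorem \ref{main} is complete.\qed

\section{Proof of Proposition \ref{determ}}\label{proofdet}
We keep the notation of Section \ref{proofs}. The normalization made there turns a deterministic integrand into a deterministic control. For such a control the set $T$ is not random, and this allows us to replace the $\ell^\rho$ norm by a weighted sum.

\begin{lemme}\label{weights}
For every deterministic control and every $w\ge1$, there are nonnegative weights $(\mu_t)_{t\in\T_w}$ with $\sum_t\mu_t\le C$ such that every configuration of size $w$ satisfies
$$\P(A^+)\le\sum_{t\in I}\mu_t\,\Psi(z_t).$$
\end{lemme}
\begin{proof}
We construct by induction a bound $S_n\ge1$ on the total weight, valid for all deterministic controls and all $w\le w_n$. For $w\le w_0$ take $\mu_t=1/\Psi(2w_0)$, so that $S_0=2w_0^{2/\theta}/\Psi(2w_0)$ is suitable.

Let $w_n<w\le w_{n+1}$. If $T$ is empty, then so is $J$, and by Lemma \ref{discard} we may take $\mu_t=e^{-cw^{1/4}}$. Otherwise $\ell$, $w'$ and the control $\xi'$ in \eqref{shift} are deterministic, and they depend neither on $I$ nor on the levels. Let $\mu'$ be the weights given by the induction hypothesis for $\xi'$ and $w'$. Arguing on each atom as in the upper bound of Proposition \ref{key}, we get
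$$\P(A^+)\le e^{-cw^{1/4}}\sum_{t\in I}\Psi(z_t)+(1+Cw^{-\eta})\sum_{t\in I\cap T}\mu'_{t'}\,\E\big[\Psi(Z^t_{1/2})\1_{\{t\in J\}}\big].$$
By \eqref{Zrange} and \eqref{dPsi}, $\Psi(Z^t_{s\wedge\tau})$ is a bounded supermartingale. Since $\tau=\frac12$ on $\{t\in J\}$, the last expectation is at most $\Psi(z_t)$. We may therefore take
$$\mu_t=e^{-cw^{1/4}}+(1+Cw^{-\eta})\,\mu'_{t'}\quad(t\in T),\qquad\mu_t=e^{-cw^{1/4}}\quad(t\notin T).$$
In both cases the total weight is at most $S_{n+1}=(1+Cw_n^{-\eta})S_n$, and the sequence $(S_n)$ is bounded.
\end{proof}

The lemma gives $\P(A^+)\le C\max_{t\in I}\Psi(z_t)$. Hence deterministic controls satisfy \eqref{window} with $0$ in place of $\gamma$. The summation that follows \eqref{window} then yields $\P(\sup_{t\le1}|X_t|\ge u)\le C\Psi(u)$, which proves Proposition \ref{determ}.\qed

\end{document}
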